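# A Prior Tailored to the Test Point Cannot Replace Debiasing

Claude

*Autonomous unpublished manuscript*

## Abstract

Tripuraneni and Mackey (2020) showed that ridge regression and the Lasso are badly biased at some test points $x_\star$, and that debiasing along a known $x_\star$ gives a dimension-free $O(1/n)$ risk. Could the same knowledge simply be built into the regularizer? We prove that it cannot. In $s$-sparse regression with unknown design covariance and $p\ge n^{20}$, we let the prior depend arbitrarily on a sparse test point $x_\star$ and on all of the design except the one vector $Xx_\star$. For every such prior, a posterior prediction at $x_\star$ has worst-case squared error of order at least $\sqrt{s\log p}/n$. If the posterior fits the training data to within a constant multiple of the noise level, the bound improves to $s\log p/n$. This is the rate of the Lasso, and it is sharp. The same sharp bound holds for convex regularized programs. A prior that may also inspect $Xx_\star$ attains the dimension-free rate.

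## 1 Introduction

Suppose we observe $n$ independent samples from the linear model

$$y=X\beta_0+\epsilon,\qquad X\in\mathbb R^{n\times p},\quad \epsilon\sim N(0,I_n),$$

and must predict at a single unit vector $x_\star$ that is announced in advance. Tripuraneni and Mackey (2020), henceforth TM, proved dimension-dependent lower bounds for ridge regression and the Lasso in this task. They also gave two debiasing schemes with $O(1/n)$ risk.

These schemes differ from the baselines in two ways. They know $x_\star$, and they run an auxiliary fit relating $t=Xx_\star$ to the rest of the design, $Z=X(I-x_\star x_\star^\top)$. The lower bounds of TM concern two fixed penalties, so they do not reveal which difference matters. For the isotropic design used in those bounds, knowing $x_\star$ is already enough: if $\|\beta_0\|_2\le1$, least squares restricted to the line through $x_\star$ has risk at most $2/(n-2)$. We therefore ask: **can a regularizer designed for the test point take the place of debiasing?**

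When the covariance is unknown, the answer is no, even if the regularizer is also designed using $Z$. Section 2 proves lower bounds for arbitrary priors and for convex programs. Section 3 gives upper bounds showing that access to $t$ is the dividing line. For $s\log p\le\sqrt n$ the results are as follows.

| Procedure | May be designed using | Best worst-case squared error |
|---|---|---|
| Any posterior | $x_\star,Z$ | $\gtrsim\sqrt{s\log p}/n$ |
| Any posterior that fits the data | $x_\star,Z$ | $\asymp s\log p/n$ |
| Any convex program | $x_\star,Z,y$ | $\asymp s\log p/n$ |
| Any posterior | $x_\star,Z,t$ | $\lesssim 1/n$ |

In every row, the likelihood or loss uses all of the data.

### 1.1 Related Work

The closest results are the ridge and Lasso lower bounds of TM. Barriers for general convex penalties, such as those of Bellec (2018), Celentano and Montanari (2022) and Tan et al. (2026), concern global error. Lower bounds for all estimators of a sparse linear functional have order $1/n+(s\log p/n)^2$ (Cai and Guo, 2017; Javanmard and Montanari, 2018), and Xie and Huang (2026) treat general loadings. Our hard instances adapt the sparse covariance perturbations of that literature. Our perturbations are large enough to be detected from the data, so indistinguishability of the instances cannot give our bounds.

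Robins and Ritov (1997) and Ritov et al. (2014) showed that Bayesian procedures which ignore the design can fail in infinite-dimensional models. Hahn et al. (2018) and Linero (2024) study the related regularization-induced confounding of common priors. In sparse regression, Yang (2019) and Castillo et al. (2024) prove Bernstein–von Mises theorems for a coordinate that is weakly correlated with the others. Chen et al. (2025) instead correct posterior draws after sampling. We know of no earlier lower bound for this problem that covers every prior.

Regularizers that depend on the test point are called *local* in multiclass learning. There, local regularizers that also see the unlabeled sample always suffice (Asilis et al., 2024), while purely local ones can fail (Jafar et al., 2025). We borrow the term. Our main proof uses Lindeberg's replacement method, and it uses rejection sampling to compress a distribution, as in Harsha et al. (2010).

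### 1.2 Problem Setup

**Assumption 1 (Model).** The rows of $X$ are i.i.d. $N(0,\Sigma)$ and independent of $\epsilon$. The pair $(\beta_0,\Sigma)$ lies in

$$\mathcal P=\{\|\beta_0\|_0\le s,\ \ \|\beta_0\|_2\le1,\ \ \tfrac13I\preceq\Sigma\preceq3I\}.$$

**Assumption 2 (Test Point).** $\|x_\star\|_2=1$ and $\|x_\star\|_0\le s/2$.

**Assumption 3 (Dimensions).** $2\le s\le p$, $p\ge n^{20}$, and $s\log p\le c_0n$ for a small universal constant $c_0$.

These assumptions hold throughout. As in TM, we write $\beta=\theta x_\star+f$ with $f\perp x_\star$. Then $X\beta=\theta t+Zf$, and the target is $\theta_0=\langle x_\star,\beta_0\rangle$.

A *local prior* is a measure $\pi_Z$ on $\mathbb R^p$ that may depend measurably on $n,p,s,x_\star$ and $Z$. It may be improper, provided that the posterior

$$\Pi(d\beta)\propto e^{-\|y-X\beta\|^2/2}\,\pi_Z(d\beta)$$

is proper for every dataset. The worst-case risk of a prior is

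$$\mathcal R(\pi)=\sup_{\mathcal P}\ \mathbb E\int(\theta-\theta_0)^2\,\Pi(d\beta).$$

The quantity inside the supremum is TM's $x_\star$ prediction risk for a posterior draw. It equals the risk of the posterior mean plus the expected posterior variance. Unmarked norms are Euclidean, and $c,C$ denote positive universal constants.

## 2 Lower Bounds for Local Regularization

### 2.1 Lower Bounds for Posterior Prediction

Our first result, proved in Appendix B.1, says that a posterior cannot both fit the training data and improve on the Lasso at $x_\star$.

**Theorem 1.** *For every local prior and every $K\ge1$, there is $(\beta_0,\Sigma)\in\mathcal P$ for which*

$$\mathbb E\,\Pi\Big(|\theta-\theta_0|<\frac cK\sqrt{\frac{s\log p}{n}}\ \text{ and }\ \|y-X\beta\|\le K\sqrt n\Big)\le0.51 .$$

*In particular, if $\mathbb E\,\Pi(\|y-X\beta\|>K\sqrt n)\le1/4$ throughout $\mathcal P$, then $\mathcal R(\pi)\ge c\,s\log p/(K^2n)$.*

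The fit condition is mild: even $\beta=0$ satisfies it with a constant $K$. Our second result, proved in Appendix B.2, removes the condition at the cost of a square root.

**Theorem 2.** *For every local prior, there is $(\beta_0,\Sigma)\in\mathcal P$ for which*

$$\mathbb E\,\Pi\Big(|\theta-\theta_0|>\frac{c\,(s\log p)^{1/4}}{\sqrt n}\Big)>0.01 .$$

*In particular, $\mathcal R(\pi)\ge c\sqrt{s\log p}/n$.*

Three comments are in order. First, the prior need not be symmetric, sparse, log-concave or a product measure. It may couple $\theta$ with $f$, and it may adapt to all the other columns of the design when $x_\star$ is a coordinate vector. Second, no local prior satisfies a root-$n$ Bernstein–von Mises theorem uniformly over $\mathcal P$. This includes a flat prior on the target combined with any prior on the nuisance. Third, the hard instances are benign. Their covariance is a rank-two perturbation of the identity, and $\Sigma^{-1}x_\star$ is $s$-sparse.

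The proof of Theorem 1 hides a set of columns of $Z$ that influence both $t$ and $y$. The set is easy to find from $(t,Z)$. However, the likelihood at a given $\theta$ sees $t$ only through $y-\theta t$, where noise masks the hidden columns.

It follows that adding one hidden column tilts the posterior by at most a small power of $p$. The tilted posterior can therefore be simulated by rejection sampling, using few halfspace tests on that column. Such tests cannot tell a random column of $Z$ from a fresh Gaussian vector. Once every hidden column has been replaced, the data carry no information about the sign of $\theta_0$.

For Theorem 2, we show that concentration at $x_\star$ itself forces a bound on the residuals.

### 2.2 Lower Bounds for Convex Programs

We next consider point estimates

$$\hat\beta\in\arg\min_\beta\ J(y-X\beta,\beta),$$

where $J$ is closed and jointly convex and may depend measurably on $x_\star$, $Z$ and $y$. We assume that the set of minimizers is almost surely nonempty and compact. This class contains ridge regression, the Lasso and the elastic net. It also contains versions that leave $x_\star$ unpenalized or that choose weights and supports from $(Z,y)$.

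**Theorem 3.** *For every such $J$, there is $(\beta_0,\Sigma)\in\mathcal P$ for which, with probability at least $1/5$, some minimizer satisfies*

$$\langle x_\star,\hat\beta-\beta_0\rangle^2\ge c\,\frac{s\log p}{n}.$$

The proof is in Appendix C. The bound matches the usual $\ell_2$ guarantee for the Lasso (Bickel et al., 2009). Dependence on $t$ must be excluded, because constraining $\theta$ to equal a debiased estimate is itself a convex constraint.

## 3 Upper Bounds for Posterior Prediction

Two constructions, proved in Appendix D, locate the boundary. Both use standard arguments. The first shows that Theorem 1 is sharp for constant $K$.

**Proposition 4.** *There is a data-independent prior with $\mathcal R(\pi)\le Cs\log p/n$ whose posterior draws satisfy $\|y-X\beta\|\le9\sqrt n$ with probability $1-C/p$.*

The second shows that the missing vector $t$ accounts for the whole gap.

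**Proposition 5.** *There is an improper prior depending on $(x_\star,Z,t)$, but not on $y$, with*

$$\mathcal R(\pi)\le C\Big(\frac1n+\frac{s^2\log^2p}{n^2}\Big),$$

*whose posterior draws satisfy $\|y-X\beta\|\le2\sqrt n$ with probability $1-C/p$.*

## 4 Discussion and Future Work

The improvement that TM obtain over the Lasso cannot be reproduced by a prior or convex penalty that knows the test point but does not inspect $Xx_\star$.

Several questions remain open. We do not know whether the square root in Theorem 2 is necessary. Theorems 1 and 2 concern the concentration of the posterior, so they do not exclude an overly wide posterior with an accurate mean. Cross-validated tuning depends on $t$ and is not covered. Finally, we have not optimized the exponent 20. Some lower bound on $p$ is needed, since a flat prior is dimension-free when $p\le n/2$.

## A Notation and Hard Instances

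For $K\ge1$, put

$$k=\lfloor s/2\rfloor,\qquad m=\lfloor p/k\rfloor-1,\qquad a=\frac{10^{-3}}K\sqrt{\frac{k\log p}n}.$$

Assumption 3 gives $s/3\le k\le n\le p^{0.05}$, $m\ge p^{0.95}$ and $aK\le10^{-3}$. By decreasing $c_0$, we may take $n$, $p$ and $n/\log p$ larger than any fixed constant, and we do so without comment. In particular, a vector of $n$ i.i.d. centered Gaussians of variance at most 2 has norm at most $2\sqrt n$ with probability at least $1-1/p$.

**Instances.** Fix $k$ disjoint blocks of $m$ coordinates outside the support of $x_\star$. Choose $j_l$ uniformly and independently from block $l$, and set $u=k^{-1/2}\sum_le_{j_l}$.

Let $Z$ have i.i.d. $N(0,I-x_\star x_\star^\top)$ rows, and let $\eta,\epsilon\sim N(0,I_n)$, with $u,Z,\eta,\epsilon$ independent. For $\omega\in\{\pm1\}$ and $\zeta=Zu$, define

$$t=\omega(\eta-\zeta),\qquad y=\epsilon+a(\eta+\zeta),\qquad X=tx_\star^\top+Z. \tag{1}$$

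Given $u$, this is the linear model with $\beta_0=a(\omega x_\star+2u)$, so $\theta_0=\omega a$. The covariance is $\begin{pmatrix}2&-\omega\\-\omega&1\end{pmatrix}$ on the span of $(x_\star,u)$ and the identity elsewhere. Hence $(\beta_0,\Sigma)\in\mathcal P$.

**Hybrids.** Write $\zeta=k^{-1/2}\sum_l\xi_l$ with $\xi_l=Ze_{j_l}$. In hybrid $l\in\{0,\dots,k\}$, replace $\xi_1,\dots,\xi_l$ by fresh $N(0,I_n)$ vectors and define $(y,t)$ by (1). Two facts will be used.

- In every hybrid, without conditioning on $Z$, the vectors $\epsilon,\eta,\xi_1,\dots,\xi_k$ are i.i.d. standard Gaussian.
- In hybrid $k$, the vector $t$ is $N(0,2I_n)$ and independent of $(y,Z)$. The law of the data then does not depend on $\omega$.

To compare hybrids $l-1$ and $l$, write $\xi=\xi_l$. Let $\mathcal F$ be generated by $Z,\epsilon,\eta$ and the other $\xi_{l'}$. These variables have the same joint law in both hybrids. Given $\mathcal F$, the law of $\xi$ in hybrid $l-1$ is the empirical distribution $\hat\gamma$ of the columns in block $l$. In hybrid $l$ it is $\gamma=N(0,I_n)$.

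**Discrepancy.** Let $\mathcal H$ consist of the sets $\{\xi:v^\top\xi+b\|\xi\|^2\ge b'\}$ and their complements. Put $Q=\lceil p^{0.1}\rceil$. Let $D$ be the supremum of $|\hat\gamma(H)-\gamma(H)|$ over intersections $H$ of at most $Q$ members of $\mathcal H$.

Members of $\mathcal H$ are halfspaces in the variables $(\xi,\|\xi\|^2)$. By Sauer's lemma, the intersections therefore have at most $(m+1)^{(n+2)Q}$ traces on $m$ points. The Vapnik–Chervonenkis inequality gives

$$\mathbb ED\le C\sqrt{nQ\log p/m}\le p^{-0.39}. \tag{2}$$

**Gaussian shifts.** For fixed $\kappa,\xi$ and bounded $F$, let $L=\exp(\kappa\xi^\top\epsilon-\kappa^2\|\xi\|^2/2)$. Then

$$\mathbb E_\epsilon F(\epsilon+\kappa\xi)=\mathbb E_\epsilon[LF(\epsilon)],\qquad \mathbb E_\epsilon L^2=e^{\kappa^2\|\xi\|^2}. \tag{3}$$

If $|\kappa|\le3a/\sqrt k$ and $\|\xi\|\le2\sqrt n$, the last quantity is at most $p^{0.001}$.

## B Proofs for Section 2.1: Posterior Prediction

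Define

$$S=\{\beta:|\theta|\le2a,\ \|Zf\|\le4K\sqrt n\},\qquad A_\omega=\{\beta:\omega\theta>0\}.$$

Both theorems follow from the next lemma, which is proved in Appendix B.3.

**Lemma 6.** *For every local prior and $K\ge1$, there are $\omega$ and $u$ such that, in the corresponding instance,* $\mathbb E\,\Pi(S\cap A_\omega)\le1/2+1/n$.

### B.1 Theorem 1

Take the instance from Lemma 6. With probability at least $1-2/p$, both $\|y\|$ and $\|t\|$ are at most $2\sqrt n$. On that event, $|\theta-\theta_0|<a$ and $\|y-X\beta\|\le K\sqrt n$ imply

$$0<\omega\theta<2a,\qquad \|Zf\|\le K\sqrt n+\|y\|+2a\|t\|\le4K\sqrt n.$$

Thus $\beta\in S\cap A_\omega$, which proves the first claim. Under the fit condition, the expected posterior mass of $\{|\theta-\theta_0|\ge a\}$ is at least $0.24$. This proves the second claim. ∎

### B.2 Theorem 2

Put $\delta=c(s\log p)^{1/4}/\sqrt n$, $v=n\delta^2$ and $K=20000\sqrt v$. Then

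$$\frac a\delta=\frac{10^{-3}\sqrt{k\log p}}{20000\,v}.$$

Choose $c$ so small that $\delta<a$, and then $c_0$ so small that $v\ge1$. Suppose, for a contradiction, that

$$\mathbb E\,\Pi(|\theta-\theta_0|>\delta)\le0.01\quad\text{throughout }\mathcal P. \tag{4}$$

Fix the instance from Lemma 6.

**Four coupled datasets.** Let $\epsilon'=y-\theta_0t=\epsilon+2a\zeta$, $\theta_1=\theta_0+4\delta$ and $W_i=\{|\theta-\theta_i|\le\delta\}$. For $\sigma\in\{\pm1\}$ and $i\in\{0,1\}$, consider the design $\sigma tx_\star^\top+Z$ with response $\epsilon'+\sigma\theta_it$. Each of these datasets follows a model in $\mathcal P$, and all four use the same prior $\pi_Z$.

Set

$$\rho=\epsilon'-Zf,\qquad h=\rho^\top t,\qquad M(d\beta)=e^{-\|\rho\|^2/2}\pi_Z(d\beta).$$

The posterior for dataset $(\sigma,i)$ is proportional to

$$\exp\big(-\sigma(\theta_i-\theta)h-(\theta_i-\theta)^2\|t\|^2/2\big)\,M(d\beta). \tag{5}$$

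Let $\mathcal E_1$ be the event that $\|t\|,\|\epsilon'\|\le2\sqrt n$ and that each of the four posteriors gives its own window $W_i$ mass at least $1/2$. By (4) and Markov's inequality, $\Pr(\mathcal E_1^c)\le0.08+2/p$.

On $\mathcal E_1$, the measure (5) gives $W_i$ at least as much mass as $W_{1-i}$. On $W_{1-i}$ we have $3\delta\le|\theta_i-\theta|\le5\delta$. Summing over $\sigma$ therefore gives

$$\int_{W_{1-i}}\cosh(3\delta h)\,dM\le e^{50v}\int_{W_i}\cosh(\delta h)\,dM,\qquad i=0,1.$$

Let $M_0$ be $M$ conditioned on $W_0$, and put $C_j=\int\cosh(j\delta h)\,dM_0$. Chaining the two inequalities gives $C_3\le e^{100v}C_1$. Since $\cosh3x\ge\cosh^3x$, Jensen's inequality gives $C_3\ge C_1^3$. Hence

$$C_1\le e^{50v},\qquad C_3\le e^{150v}. \tag{6}$$

**Large residuals have little mass.** Let $B=\{\beta:\|\rho\|>K\sqrt n\}$. Both $B$ and $M_0$ are determined by $(Z,\epsilon)$. Given these variables, $h$ is Gaussian with variance $\|\rho\|^2$. So for each $\beta\in B$,

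$$\Pr\big(|h|\le K\sqrt n/100\mid Z,\epsilon\big)\le0.008.$$

By Markov's inequality, on an event $\mathcal E_2$ of probability at least $0.984$, at least half of the $M$-mass of $B\cap W_0$ has $|h|>K\sqrt n/100$. On $\mathcal E_1\cap\mathcal E_2$ this gives $C_3\ge M_0(B)e^{600v}/4$. By (6), $M_0(B)\le4e^{-450v}$.

Now apply (5) to the original dataset, $(\sigma,i)=(1,0)$. Use Cauchy–Schwarz in the numerator and Jensen's inequality in the denominator:

$$\Pi(B\mid W_0)\le\frac{\int_Be^{\delta|h|}\,dM_0}{e^{-2v}\int e^{-\delta|h|}\,dM_0}\le4e^{2v}C_1\sqrt{M_0(B)\,C_3}\le8e^{-98v}.$$

On $\mathcal E_1$ we also have $W_0\setminus B\subseteq S\cap A_\omega$, because $\delta<a$ and $\|Zf\|\le\|\rho\|+\|\epsilon'\|$. Therefore

$$\mathbb E\,\Pi(S\cap A_\omega)\ge0.99-0.1-8e^{-98}>0.8,$$

which contradicts Lemma 6. ∎

### B.3 Lemma 6

Let $\Pi^S$ be the posterior conditioned on $S$, taken to be zero when $\pi_Z(S)=0$. In hybrid $k$ the data law does not depend on $\omega$, so $\sum_\omega\mathbb E\,\Pi^S(A_\omega)\le1$ there.

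We show that each replacement changes $\mathbb E\,\Pi^S(A_\omega)$ by at most $p^{-0.1}$. Since $kp^{-0.1}\le1/n$ and $\Pi(S\cap A_\omega)\le\Pi^S(A_\omega)$, averaging over $\omega$ and $u$ then proves the lemma. Designs with $\pi_Z(S)=0$ contribute nothing and are ignored below.

Fix $\omega$ and $l$. All bounds in Steps 1–3 hold in both hybrids $l-1$ and $l$.

**Step 1: the tilt.** Write $\Pi_\xi$ for $\Pi^S$ as a function of $\xi$. Let $y^0,t^0,\Pi_0$ be the values of $y,t,\Pi_\xi$ at $\xi=0$. These are $\mathcal F$-measurable. By (1),

$$y-\theta t=w_\theta+\kappa_\theta\xi,\qquad w_\theta=y^0-\theta t^0,\qquad \kappa_\theta=\frac{a+\omega\theta}{\sqrt k}.$$

Thus $d\Pi_\xi/d\Pi_0\propto e^\ell$, where

$$\ell(\beta,\xi)=\kappa_\theta(Zf-w_\theta)^\top\xi-\tfrac12\kappa_\theta^2\|\xi\|^2. \tag{7}$$

Put $\lambda=\sqrt{2\log p}$ and $\tau=0.04\log p$. Let $G$ be the event that

$$\|\xi\|,\|y\|,\|t\|\le2\sqrt n\qquad\text{and}\qquad|\xi^\top y^0|,|\xi^\top t^0|\le2\lambda\sqrt n.$$

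Unconditionally, $\xi$ is standard Gaussian and independent of $(y^0,t^0)$. Hence $\Pr(G^c)\le C/p$.

Define $T_\xi=\{\beta:|\xi^\top Zf|>4K\lambda\sqrt n\}$. On $G$, every $\beta\in S\setminus T_\xi$ satisfies

$$|\ell|\le\frac{3a}{\sqrt k}\cdot8K\lambda\sqrt n+\frac{18a^2n}k\le\tau. \tag{8}$$

**Step 2: neither posterior aligns with $\xi$.** For fixed $\beta\in S$, the set $\{\xi:\beta\in T_\xi\}$ is a union of two halfspaces with total Gaussian measure at most $2/p$. By (2), every $\mathcal F$-measurable probability measure $\Lambda$ on $S$ therefore satisfies

$$\mathbb E\,\Lambda(T_\xi)\le2/p+2\,\mathbb ED\le3p^{-0.39}. \tag{9}$$

This applies to $\Pi_0$. It does not apply directly to $\Pi_\xi$, which depends on $\xi$.

Split $[-2a,2a]$ into $n$ equal intervals and pick a point $\vartheta_i$ in each. Let $S_i$ be the corresponding parts of $S$, omitting those of zero prior mass. Define probability measures

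$$\Lambda_i(d\beta\mid w)\propto e^{-\|w-Zf\|^2/2}\,\mathbf 1_{S_i}(\beta)\,\pi_Z(d\beta).$$

On $G$, replacing $\theta$ by $\vartheta_i$ changes the log-likelihood on $S_i$ by at most

$$\frac{4a}n\cdot2\sqrt n\cdot7K\sqrt n\le1.$$

Consequently, on $G$,

$$\Pi_\xi(T_\xi)\le e^2\sum_i\Lambda_i\big(T_\xi\mid w_{\vartheta_i}+\kappa_{\vartheta_i}\xi\big).$$

The vector $w_{\vartheta_i}$ equals $\epsilon$ plus terms independent of $\epsilon$, and $T_\xi$ does not involve $\epsilon$. We may thus remove each shift using (3). The measure $\Lambda_i(\cdot\mid w_{\vartheta_i})$ is $\mathcal F$-measurable, so Cauchy–Schwarz and (9) yield

$$\mathbb E[\mathbf 1_G\,\Pi_\xi(T_\xi)]\le e^2n\,\big(p^{0.001}\cdot3p^{-0.39}\big)^{1/2}\le p^{-0.14}.$$

Combining this with (8) and (9),

$$\mathbb E\big[\Pi_\xi(\ell>\tau)+2\,\Pi_0(\ell<-\tau)\big]\le Cp^{-0.14}. \tag{10}$$

**Step 3: rejection sampling.** Given $\mathcal F$, draw $\beta_1,\dots,\beta_Q$ from $\Pi_0$ and $U_1,\dots,U_Q$ uniformly from $[0,1]$. All draws are independent of each other and of $\xi$. Accept proposal $q$ if

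$$\ell(\beta_q,\xi)\ge\tau+\log U_q.$$

Let $g(\xi)$ be the probability, given $(\mathcal F,\xi)$, that some proposal is accepted and the first accepted one lies in $A_\omega$.

Conditionally on an acceptance, the output has law proportional to $e^{\min(\ell,\tau)}\Pi_0$. This law is within total variation distance $\Pi_\xi(\ell>\tau)$ of $\Pi_\xi$. If $\Pi_0(\ell<-\tau)\le1/2$, each proposal is accepted with probability at least $e^{-2\tau}/2$. Hence in all cases

$$|g(\xi)-\Pi_\xi(A_\omega)|\le\Pi_\xi(\ell>\tau)+2\,\Pi_0(\ell<-\tau)+\exp(-Qe^{-2\tau}/2).$$

Since $Qe^{-2\tau}\ge p^{0.02}$, (10) bounds the expectation of the right side by $Cp^{-0.14}$.

**Step 4: replacing $\xi$.** Fix $\mathcal F$, the proposals and the $U_q$. By (7), each acceptance event is a set of $\xi$ belonging to $\mathcal H$. The event defining $g$ is then a disjoint union of at most $Q$ sets, each an intersection of at most $Q$ members of $\mathcal H$. Averaging over the proposals and the $U_q$ gives

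$$\Big|\int g\,d\hat\gamma-\int g\,d\gamma\Big|\le QD.$$

The two hybrids therefore differ by at most $Cp^{-0.14}+Q\,\mathbb ED\le p^{-0.1}$. ∎

## C Proof for Section 2.2: Convex Programs

Take $K=1$ in (1) and put $t_+=\eta-\zeta$. The instances $\omega=\pm1$ share $(y,Z)$, and hence share $J$. Say that instance $\omega$ *succeeds* if all its minimizers satisfy $\omega\theta>0$. If it fails, some minimizer has $|\theta-\theta_0|\ge a$.

**Joint success places $t_+$ in a halfspace.** The function $V(w)=\inf_{f\perp x_\star}J(w-Zf,f)$ is convex. The convex set $\{w:V(w)<V(y)\}$ omits $y$. So there is a unit vector $e$, determined by $(y,Z)$, with $e^\top(w-y)\le0$ on that set.

Suppose both instances succeed, and take minimizers $(\theta_\pm,f_\pm)$. A closed convex function with a nonempty compact set of minimizers has compact sublevel sets. Since neither instance has a minimizer with $\theta=0$, both optimal values are strictly below $V(y)$.

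The two residuals are $y-|\theta_\pm|t_+-Zf_\pm$. Take the convex combination of the two residual–coefficient pairs for which $\theta=0$. It shows that $V(y-bt_+)<V(y)$ for some $b>0$. Thus $e^\top t_+\ge0$, and

$$\Pr(\text{both succeed})\le\mathbb E\sup_{\|e\|=1}\Pr(e^\top t_+\ge0\mid y,Z). \tag{11}$$

The conditional law of $t_+$ has a density, so the supremum may be restricted to a countable dense set. It is therefore enough to bound $\Pr(e(y,Z)^\top t_+\ge0)$ for measurable unit vectors $e(y,Z)$.

**The halfspace has probability about one half.** In hybrid $k$ this probability equals $1/2$. For one replacement, let $y^0$ be the value of $y$ at $\xi=0$, and apply (3) with $\kappa=a/\sqrt k$. The probability becomes

$$\mathbb E\big[L\,\mathbf 1\{e(y^0,Z)^\top t_+\ge0\}\big].$$

By (3), replacing $L$ with $\min(L,p^{0.2})$ changes this by at most $p^{-0.199}+1/p$ in either hybrid. Write

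$$\min(L,p^{0.2})=\int_0^{p^{0.2}}\mathbf 1\{L\ge r\}\,dr.$$

Given $\mathcal F$, both $\{L\ge r\}$ and $\{e(y^0,Z)^\top t_+\ge0\}$ are sets of $\xi$ in $\mathcal H$. The truncated expectations in the two hybrids thus differ by at most $p^{0.2}\,\mathbb ED$. By (2), each replacement costs at most $p^{-0.1}$ in total.

It follows that (11) is at most $1/2+1/n$. So for some $\omega$ and $u$, the failure probability is at least $1/4-1/(2n)\ge1/5$. ∎

## D Proofs for Section 3: Upper Bounds

### D.1 Proposition 4

Let $\pi$ be uniform on a $1/n$-net $\mathcal N$ of the $s$-sparse unit ball, chosen so that $\log|\mathcal N|\le Cs\log p$. Let $\beta^*\in\mathcal N$ be nearest to $\beta_0$, and let $L_\beta$ be the likelihood ratio of $\beta$ to $\beta_0$.

With $\Delta=\beta-\beta_0$ and $\Delta_*=\beta^*-\beta_0$, Gaussian integration gives

$$\mathbb EL_\beta^{1/2}=(1+\tfrac14\Delta^\top\Sigma\Delta)^{-n/2}\le e^{-cn\|\Delta\|^2},\qquad \mathbb EL_{\beta^*}^{-1/2}=(1-\tfrac34\Delta_*^\top\Sigma\Delta_*)^{-n/2}\le2.$$

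Since $\Pi(\{\beta\})\le(L_\beta/L_{\beta^*})^{1/4}$, Cauchy–Schwarz gives $\mathbb E\,\Pi(\{\beta\})\le2e^{-cn\|\Delta\|^2/2}$. Sum over the points with $\|\Delta\|^2\ge Cs\log p/n$, for a large $C$. Their expected mass is at most $1/p$, which proves the risk bound.

A chi-square union bound gives $\|X\Delta\|\le2\sqrt n\,\|\Sigma^{1/2}\Delta\|\le7\sqrt n$ for all $\beta\in\mathcal N$, with probability at least $1-1/p$. Adding $\|\epsilon\|\le2\sqrt n$ proves the residual bound. ∎

### D.2 Proposition 5

We embed TM's Javanmard–Montanari-style predictor in a prior. Put $\hat\Sigma=X^\top X/n$ and $\lambda_0=C\sqrt{\log p/n}$. Let $w$ minimize $w^\top\hat\Sigma w$ subject to $\|\hat\Sigma w-x_\star\|_\infty\le\lambda_0$, with $w=0$ if this is infeasible. For $v\in\mathbb R^n$, let $\tilde\beta(v)$ be the Lasso with response $v$ and penalty $\lambda_0$. Let $T(v)$ be

$$\langle x_\star,\tilde\beta(v)\rangle+w^\top X^\top(v-X\tilde\beta(v))/n$$

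clipped to $[-1,1]$.

Let $\beta(v)$ be the minimum-norm solution of $X\beta=v$ and $\langle x_\star,\beta\rangle=T(v)$. It exists almost surely because $p>n$. Take the prior to be the image of Lebesgue measure under $v\mapsto\beta(v)$.

A posterior draw is then $\beta(v)$ with $v\sim N(y,I_n)$, which gives the residual bound. Unconditionally, $v=X\beta_0+\tilde\epsilon$, where $\tilde\epsilon\sim N(0,2I_n)$ is independent of $X$. Before clipping, the prediction error is

$$w^\top X^\top\tilde\epsilon/n+\langle x_\star-\hat\Sigma w,\ \tilde\beta(v)-\beta_0\rangle.$$

Two standard facts each hold with probability at least $1-C/p$.

- By Bernstein's inequality, $\Sigma^{-1}x_\star$ is feasible with objective at most $C$. This event depends only on $X$, and on it the first term has conditional variance at most $C/n$.
- The Lasso satisfies $\|\tilde\beta(v)-\beta_0\|_1\le Cs\lambda_0$ (Bickel et al., 2009; Raskutti et al., 2010). Together with feasibility, this bounds the second term by $Cs\lambda_0^2$.

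Off these events, clipping bounds the squared error by 4. Adding the three contributions proves the claim. ∎
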